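# Ising models are nearly worst-case targets for cascaded logistic base measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The cascaded logistic model has been proposed as a tractable substitute for the Ising model, and as the base measure of a Dirichlet process over binary spike words. We determine the worst-case cost of this substitution. We allow the cascade to choose the order of the $m$ neurons and to use log-odds that are arbitrary polynomials of degree $d$. We construct an Ising model, with couplings exponential in $m$, whose Kullback-Leibler divergence from every such cascade is at least $m-O(d\log(2m/d))$ bits. Conversely, every distribution, Ising or not, lies within $m-\Omega(d\log(2m/d))$ bits of a cascade. For fixed $d$, banded Ising models with couplings independent of $m$ already force a loss arbitrarily close to one bit per neuron. The Dirichlet process does not repair the loss. With $N\le 2^m$ observations, its worst-case error on Ising data is at least $m-\log N-O(d\log(2m/d))$ bits however it is tuned, while a uniform base measure achieves $m-\log N+1$ in expectation.

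## 1 Introduction

The pairwise maximum entropy, or Ising, model is a standard description of population spiking, but its normalizer makes it hard to fit. A cascade of logistic regressions, also called a fully visible sigmoid belief network [1], has the same number of parameters and needs no global normalizer. Park, Archer, Latimer and Pillow [2] proved that it contains every pentadiagonal Ising model, and found that it fits random 15-neuron Ising models well. They then used it as the base measure of their universal binary model (UBM). The natural ways to extend these results are to reorder the neurons, to add interaction terms to each regression, and to let the Dirichlet process absorb the remaining error. We show that in the worst case all three together achieve very little.

The conditionals of Ising models are known to be complicated [3], and the effects of ordering and polynomial degree have been studied numerically [4]. The lower bounds we know of are of three kinds. First, disjoint copies of a small model that cannot be represented give an error linear in $m$, with an unspecified constant. Jain, Koehler and Mossel [5] use this argument for variational families and the reverse divergence. Second, learning to sample from Ising models is hard under cryptographic assumptions [6]. Third, the maximal divergence from a model has been studied for *unrestricted* targets [7]. For cascades, a bad unrestricted target is easy to find: a $(d+1)$-wise independent distribution on $m^{O(d)}$ words [8] defeats every regression of degree $d$. That example is unavailable here, because an Ising model with uniform pairwise marginals is uniform.

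We show, unconditionally, that restricting the target to the Ising family changes neither the leading term of the maximal divergence nor the order of the second term. Our targets concentrate on the solutions of a single subset-sum equation. Writing such an equation as an Ising energy is standard [9], as are its Fourier analysis [10] and its use as a hash function [11]. The new step is to arrange the weights in tight clusters. This lets us control all $m!$ orders and all regression coefficients, however large, at once.

## 2 Models

A spike word is $x\in\{0,1\}^m$, and we write $s_i=2x_i-1$. The logarithm $\log$, the entropy $H$ and the divergence $D(P\|Q)=\mathrm E_P\log(P/Q)$ are in bits. An Ising model is a distribution $P(x)\propto\exp(\sum_{j\le i}J_{ij}x_ix_j)$.

### 2.1 Cascades of degree $d$

Fix $1\le d\le m$. A *cascade of degree $d$* consists of an order of the neurons and, for each $i$, a real polynomial $f_i$ of degree at most $d$ in the neurons preceding $i$. It defines

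$$Q(x)=\prod_{i=1}^m\frac{e^{s_if_i(x)}}{2\cosh f_i(x)}. \tag{1}$$

Let $\mathcal C_d$ be the set of these distributions over all orders, and let $D(P\|\mathcal C_d)=\inf_{Q\in\mathcal C_d}D(P\|Q)$. The cascaded logistic model of [2] is the case $d=1$. Larger $d$ gives the conditionals used in [4].

The *gain* of the best cascade over the uniform distribution is

$$G(P)=\sup_{Q\in\mathcal C_d}\mathrm E_P\log(2^mQ)=\sup_{Q\in\mathcal C_d}\ \sum_i\frac{\mathrm E_P[s_if_i-\ln\cosh f_i]}{\ln2}. \tag{2}$$

Each neuron contributes at most one bit to the sum, and

$$D(P\|\mathcal C_d)=m-H(P)-G(P). \tag{3}$$

A hard target must therefore have both low entropy and low gain.

### 2.2 Universal binary model

Suppose the word $x$ occurs $n_x$ times among $n$ observations. The UBM with base measure $Q$ and concentration $\alpha>0$ predicts

$$\widehat P(x)=\frac{n_x+\alpha Q(x)}{n+\alpha}. \tag{4}$$

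Throughout, $c$ and $C$ are positive absolute constants, and

$$\Lambda=d\log(2m/d).$$

## 3 Limits of the base measure

The uniform distribution is within $m$ bits of any target. Our first theorem determines how much a cascade improves on this guarantee.

**Theorem 1** (Ising models are nearly worst-case targets)**.** *For all $1\le d\le m$:*

*(a) There is an Ising model $P$ with $|J_{ij}|\le4^m$ and $D(P\|\mathcal C_d)\ge m-C\Lambda$.*

*(b) Every distribution $P$ on $\{0,1\}^m$ satisfies $D(P\|\mathcal C_d)\le m-c\Lambda$, even if the order is prescribed.*

The proofs are in Appendices A–C. For the cascaded logistic model in its best order, the worst-case error on Ising targets is thus $m-\Theta(\log m)$ bits. To bring it down to $0.99m$ requires degree $d=\Omega(m)$, for which the model has exponentially many parameters.

The equivalence in [2] gives zero error at bandwidth two. As the bandwidth grows, the worst-case error per neuron approaches the largest possible value.

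**Corollary 1** (Banded Ising models)**.** *For $d\le k\le m$, there is an Ising model $P$ with $|J_{ij}|\le4^k$, with $J_{ij}=0$ for $|i-j|\ge k$, and with*

$$D(P\|\mathcal C_d)\ge\lfloor m/k\rfloor\,\big(k-Cd\log(2k/d)\big).$$

## 4 Limits of the Dirichlet process

The next theorem allows the order, the base measure and the concentration to depend on both the data and the true distribution. In particular, it covers every choice of hyper-prior for selecting them.

**Theorem 2** (Centering on a cascade saves $O(\Lambda)$ bits in the worst case)**.** *Let $1\le d\le m$ and $1\le N\le2^m$. There is an Ising model $P$ with $|J_{ij}|\le4^m$ such that, for every dataset of at most $N$ words, every $Q\in\mathcal C_d$ and every $\alpha>0$,*

$$D(P\|\widehat P)\ge m-\log N-C\Lambda. \tag{5}$$

*Conversely, for any distribution $P$ and $N$ independent observations, the UBM with uniform base measure and $\alpha=N$ satisfies $\mathrm E\,D(P\|\widehat P)\le m-\log N+1$.*

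For example, there is a single Ising model on which the cascaded logistic UBM loses $m/2-O(\log m)$ bits at every sample size up to $2^{m/2}$.

The data do contain enough information to do better. Without any bound on the couplings, Ising models admit an estimator $\widetilde P$, not necessarily efficient, whose total variation error $\tau$ has mean $O(m/\sqrt N)$ [12]. The set where $P>2\widetilde P$ has $P$-mass at most $2\tau$. Hence the equal mixture of $\widetilde P$ and the uniform distribution has divergence at most $2+2\tau(m+1)$. At $N=m^4$ this estimator loses $O(1)$ bits on average, while the cascaded logistic UBM can lose $m-O(\log m)$.

## 5 Subset-sum Ising models

Both lower bounds come from the distribution

$$P(x)\propto\exp\big(-m\,(a\cdot x-t)^2\big), \tag{6}$$

with integer weights $a$ and an integer target $t$. It is an Ising model because $x_i^2=x_i$. Its ground states form the set $S=\{x:a\cdot x=t\}$. Put

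$$y=m/d,\qquad\Delta=y^d .$$

**Theorem 3** (Ground states with small gain)**.** *There is an absolute constant $y_0$ with the following property. If $y\ge y_0$ and $1\le N\le2^m\Delta^{-99}$, then there are integers $t$ and $1\le a_j\le3\cdot2^m\Delta^{-83}$ such that*

$$N\Delta^{82}\le|S|\le2N\Delta^{83},$$

*and every distribution $P'$ within total variation distance $\Delta^{-13}$ of the uniform distribution on $S$ has $G(P')=O(\Lambda)$.*

We outline the proof, which is in Appendix A. The neurons are divided into $O(d)$ clusters. Weights in a cluster share their leading digits and have independent random trailing digits. The trailing digits make $S$ small, yet low-degree polynomials can hardly tell apart two neurons in one cluster.

Consequently $f_i$ correlates with $s_i$ almost exactly as it does with the average of the $q$ neurons of that cluster that are not yet revealed. This average has mean square about $1/q$, so predicting it is worth $O(1/q)$ bits. Summing over $q$ and over the clusters gives $O(d\log y)$.

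The difficulty is the word "almost". A polynomial that nearly vanishes on $S$ could be multiplied by a huge coefficient to exploit a tiny asymmetry, and $a\cdot x-t$ vanishes on $S$ exactly. We use interpolation to show that no polynomial of degree $d$ can be this small once it omits $50d+2$ of the variables.

## 6 Conclusion

We found the maximal divergence of Ising models from polynomial cascades, up to the constant in the second-order term. Reordering, interaction terms of degree $o(m)$, and a Dirichlet process with $2^{o(m)}$ observations together leave a worst-case error of $(1-o(1))m$ bits. A general guarantee for the cascaded logistic base measure must therefore assume more than pairwise interactions.

Our constants are very large and have not been optimized. The hard models are strongly coupled, and the error is measured in log loss rather than in the Jensen-Shannon divergence used in [2]. The results are thus compatible with the good fits reported there for small populations.

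## A Proof of theorem 3

We take $y_0$ large and use the following facts freely:

- $m\le\Delta$;
- $A^d\le\Delta$ for any fixed numerical constant $A$;
- an $m$-element set has at most $(em/k)^k$ subsets of size at most $k$.

Set

$$L=50d,\qquad r=54d,\qquad K=200d,\qquad\kappa=y^{-1/4},\qquad\delta=\Delta^{-13},$$

$$W=\lceil\Delta^{14}\rceil,\qquad B=\Big\lfloor\frac{2^m}{N\Delta^{83}W}\Big\rfloor,\qquad M=BW,\qquad\theta_0=\kappa/M.$$

The hypothesis on $N$ gives $B\ge m$ and

$$N\Delta^{83}\le2^m/M\le2N\Delta^{83}. \tag{7}$$

Divide the neurons into $K$ clusters whose sizes differ by at most one. For neuron $j$ in cluster $k$, let $a_j=A_k+b_j$. Here $A_k$ is uniform on $\{M,\dots,2M-1\}$ and $b_j$ is uniform on $\{0,\dots,B-1\}$, all independently. Thus $M\le a_j\le3M$.

Write $e(v)=\exp(2\pi\sqrt{-1}\,v)$, and let $\mathrm E_U$ be the uniform average over the cube. For a function $g$ on the cube, put $\|g\|=\max_x|g(x)|$ and

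$$\hat g(\theta)=\mathrm E_U[g(x)e(\theta\,a\cdot x)].$$

For integers $u$, define

$$\nu_g(u)=\mathrm E_U[g\,\mathbf 1\{a\cdot x=u\}]=\int_{-1/2}^{1/2}\hat g(\theta)e(-\theta u)\,d\theta.$$

Let $\nu_g^\circ(u)$ be the same integral restricted to $|\theta|\le\theta_0$. It is defined for all real $u$, and it is real when $g$ is.

### A.1 Choosing the weights

Let $\chi_T=\prod_{j\in T}s_j$ and $\Phi(\theta)=\sum_{|T|\le r}|\hat\chi_T(\theta)|^2$.

**Lemma 1.** *Some realization of the weights satisfies $\int_{\theta_0<|\theta|\le1/2}\Phi(\theta)\,d\theta\le\Delta^{-28}/M$.*

*Proof.* We have

$$|\hat\chi_T(\theta)|^2=\prod_{j\in T}\sin^2(\pi\theta a_j)\prod_{j\notin T}\cos^2(\pi\theta a_j). \tag{8}$$

Using $\mathbf 1\{|T|\le r\}\le2^{r-|T|}$ and summing over all $T$,

$$\Phi(\theta)\le2^r\prod_j\big(1-\tfrac12\sin^2\pi\theta a_j\big)\le2^r\exp\Big(-\tfrac12\sum_j\sin^2\pi\theta a_j\Big). \tag{9}$$

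We show that each of three ranges contributes at most $\Delta^{-28}/(3M)$ to the expected integral.

*Range $\theta_0<|\theta|\le1/(6M)$.* Here $\kappa\le|\theta|a_j\le\frac12$, so $\sin^2\pi\theta a_j\ge4\kappa^2$. By (9), $\Phi\le(2^{54}e^{-2\sqrt y})^d\le\Delta^{-28}$. The range has length at most $1/(3M)$.

*Range $1/(6M)<|\theta|\le1/B$.* Condition on all the $b_j$, and consider a cluster $k$ of size $n$. Write the average of $e(\theta b_j)$ over the cluster as $\rho\,e(\phi)$, with $0\le\rho\le1$. Summing over the cluster,

$$\sum_j\sin^2\pi\theta a_j=\tfrac n2\big(1-\rho\cos2\pi(\theta A_k+\phi)\big)\ge\tfrac n2\sin^2\pi(\theta A_k+\phi)\ge2n\,\mathrm{dist}(\theta A_k+\phi,\mathbb Z)^2.$$

The $M$ possible values of $\theta A_k+\phi$ have spacing $|\theta|$. They meet at most $M|\theta|+2$ of the unit intervals centered at integers. On each such interval the function $\exp(-n\,\mathrm{dist}(\cdot,\mathbb Z)^2)$ is unimodal, so its sum over these values is at most $1+\sqrt{\pi/n}/|\theta|$. The cluster's factor in the exponential in (9) therefore has mean at most

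$$\Big(1+\frac2{M|\theta|}\Big)\big(|\theta|+\sqrt{\pi/n}\big)\le\frac{39}{\sqrt n}\le y^{-1/4},$$

where we used $|\theta|\le1/m$ and $n\ge\lfloor y/200\rfloor$. The $A_k$ are independent, so $\mathrm E\,\Phi\le2^ry^{-K/4}=2^r\Delta^{-50}$. The range has length at most $2/B\le4\Delta^{14}/M$, which suffices.

*Range $1/B<|\theta|\le1/2$.* Now condition on the $A_k$. Since $|\mathrm E\,e(\theta b_j)|\le1/(2B|\theta|)$, equation (8) gives

$$\mathrm E|\hat\chi_T(\theta)|^2\le2^{-m}\Big(1+\frac1{2B|\theta|}\Big)^m.$$

This is at most $(3/4)^m$ throughout the range, and at most $2^{1-m}$ when $|\theta|\ge m/B$. There are at most $\Delta^{54}$ sets $T$. Using $(3/4)^m\le\Delta^{-99}$ and (7), the contribution is at most

$$\Delta^{54}\Big(\frac{2m}B(3/4)^m+2^{1-m}\Big)\le\frac{4\Delta^{-30}+2\Delta^{-29}}M\le\frac{\Delta^{-28}}{3M}.\qquad\square$$

Fix these weights. For integers $u$, define $R(u)\ge0$ by

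$$R(u)^2=\sum_{|T|\le r}|\nu_{\chi_T}(u)-\nu^\circ_{\chi_T}(u)|^2.$$

Parseval's identity gives the first bound below. Expanding $g$ in the $\chi_T$ and applying Cauchy-Schwarz gives the second:

$$\sum_uR(u)^2\le\frac{\Delta^{-28}}M,\qquad|\nu_g(u)-\nu_g^\circ(u)|\le\|g\|R(u)\quad\text{if }\deg g\le r. \tag{10}$$

### A.2 Choosing the target

For uniform $x$, the variance of $a\cdot x$ is at most $9mM^2/4$. By Chebyshev's inequality, $a\cdot x$ lies within $3M\sqrt m$ of its mean with probability at least $3/4$. This interval is covered by at most $7\sqrt m$ blocks of $M$ consecutive integers. One block $V$ therefore satisfies

$$\sum_{u\in V}\nu_1(u)\ge\frac1{10\sqrt m}. \tag{11}$$

By (10), $\sum_{u\in V}R(u)\le\Delta^{-14}$. Hence

$$\sum_{u\in V}\big(\nu_1(u)-R(u)/\delta\big)\ge\frac1{10\sqrt m}-\frac1\Delta\ge\frac1{20\sqrt m}.$$

Choose $t\in V$ maximizing the summand, and let $Z=\nu_1(t)=|S|/2^m$. Then

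$$R(t)\le\delta Z,\qquad\frac1{20\sqrt m\,M}\le Z\le\frac1M. \tag{12}$$

The last inequality follows from $Z\le|\nu_1^\circ(t)|+R(t)\le2\theta_0+\delta Z$. Together with (7), this proves the bounds on $|S|$.

### A.3 Moments of the ground states

Let $\mathrm E_S$ be the uniform average over $S$. By (10) and (12),

$$|\mathrm E_Sg-\nu_g^\circ(t)/Z|\le\delta\|g\|\qquad\text{if }\deg g\le r. \tag{13}$$

**Lemma 2.** *Let $i\ne j$, and let $f$ be a polynomial of degree at most $d$ that does not depend on $x_i$ or $x_j$.*

*(a) $|\mathrm E_S\,s_is_j|=O(1/m)$.*

*(b) If $i$ and $j$ are in the same cluster, then $|\mathrm E_S[(s_i-s_j)f]|\le3\delta\|f\|$.*

*(c) If $f$ also omits $L$ further variables, then $\mathrm E_S[f^2\,\mathbf 1\{x_i\ne x_j\}]\ge\Delta^{-10}\|f\|^2$.*

*Proof.* We may assume $\|f\|=1$.

(a) Let $g=s_is_j$. For $|\theta|\le\theta_0$, use (8) and the inequality $\cos\pi v\le e^{-\pi^2v^2/2}$, valid for $|v|\le\frac12$. These give

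$$|\hat g(\theta)|\le(3\pi M\theta)^2e^{-(m-2)\pi^2M^2\theta^2/2}.$$

Integrating, $|\nu_g^\circ(t)|=O(m^{-3/2}/M)$. Now apply (12) and (13).

(b) Let $g=(s_i-s_j)f$. Averaging first over $x_i$ and $x_j$ gives

$$|\hat g(\theta)|\le\tfrac12|e(\theta a_i)-e(\theta a_j)|\le\pi|\theta|B.$$

Hence $|\nu_g^\circ(t)|\le2\pi\theta_0^2B\le1/(MW)\le\delta Z$. Apply (13) with $\|g\|\le2$.

(c) Let $I$ consist of $i$, $j$ and the $L$ other omitted variables, and let $\mu$ be the expectation to be bounded. For $z\in\{0,1\}^I$ put $g_z=f^2\,\mathbf 1\{x_I=z\}$. Its degree is at most $2d+L+2\le r$. Let $w=\nu^\circ_{g_0}$. Since $f$ omits $I$,

$$\nu^\circ_{g_z}(t)=w(t-a_I\cdot z).$$

We bound the maximum of $|w|$ on the window $Y=[t-4ML,\ t+4ML]$ from both sides.

*Upper bound.* For $0\le\ell\le L$, let $z^{(\ell)}$ have $z_i=1$, $z_j=0$, and ones in exactly the first $\ell$ other coordinates of $I$. The nodes $u_\ell=t-a_I\cdot z^{(\ell)}$ lie in $Y$ and satisfy $|u_\ell-u_{\ell'}|\ge M|\ell-\ell'|$. Since $0\le\mathrm E_S\,g_{z^{(\ell)}}\le\mu$, equations (12) and (13) give

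$$|w(u_\ell)|\le(\mu+\delta)/M.$$

Interpolate $w$ at these nodes. On $Y$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{\ell=0}^L\frac{(8ML)^L}{M^L\,\ell!\,(L-\ell)!}=\frac{(16L)^L}{L!}\le(16e)^L\le\Delta.$$

Differentiating the integral that defines $w$ gives $|w^{(L+1)}|\le2\theta_0(2\pi\theta_0)^{L+1}$. The interpolation remainder on $Y$ is therefore at most

$$2\theta_0(2\pi\theta_0)^{L+1}\frac{(8ML)^{L+1}}{(L+1)!}\le\frac{(16\pi e\kappa)^{L+1}}M\le\frac{y^{-L/5}}M=\frac{\Delta^{-10}}M.$$

We conclude that

$$M\max_Y|w|\le\Delta(\mu+\delta)+\Delta^{-10}. \tag{14}$$

*Lower bound.* Every Hamming ball of radius $d$ in the coordinates outside $I$ contains a point where $|f|\ge\Delta^{-2}$. To see this, expand $f$ multilinearly in the indicators of disagreement with the center. There are at most $(ey)^d$ coefficients, and each is an alternating sum of at most $2^d$ values of $f$ in the ball. Thus $1=\|f\|\le(2ey)^d\max_{\rm ball}|f|$, which proves the claim.

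Given a word $x$ with $a\cdot x\in V$, set its coordinates in $I$ to zero. Then change at most $d$ other coordinates to reach a word $x'$ with $g_0(x')\ge\Delta^{-4}$. We have

$$|a\cdot x'-t|\le M+3M(L+2+d)\le4ML.$$

Each $x'$ arises from at most $2^{L+2}(ey)^d\le\Delta^2$ words $x$. By (11),

$$\sum_{u\in Y\cap\mathbb Z}\nu_{g_0}(u)\ge\frac{\Delta^{-6}}{10\sqrt m}\ge\Delta^{-7}.$$

The window contains at most $9ML$ integers. By (10), replacing $\nu_{g_0}$ with $w$ changes the sum by at most $3\sqrt L\,\Delta^{-14}\le\Delta^{-7}/2$. Hence

$$M\max_Y|w|\ge\frac{\Delta^{-7}}{18L}\ge\Delta^{-8}.$$

Comparing with (14), we obtain $\mu\ge\Delta^{-9}-\Delta^{-11}-\delta\ge\Delta^{-10}$. $\square$

### A.4 Bounding the gain

Let $P'$ be as in the theorem, with expectation $\mathrm E'$. Every function $g$ satisfies $|\mathrm E'g-\mathrm E_Sg|\le2\delta\|g\|$. So Lemma 2 holds for $\mathrm E'$, with $7\delta$ in part (b) and $\frac12\Delta^{-10}$ in part (c).

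Fix any cascade of degree $d$. Set aside the last $L+1$ neurons in its order, and the last neuron of each cluster. Together they contribute at most $K+L+1$ bits to (2).

Consider any other neuron $i$, and write $f=f_i$. Let $F$ consist of $i$ and the later neurons of its cluster. Put $q=|F|\ge2$ and $\bar s=q^{-1}\sum_{l\in F}s_l$. Fix $j\in F\setminus\{i\}$ and let $\xi=\mathbf 1\{x_i\ne x_j\}$.

The polynomial $f$ omits all of $F$. Averaging part (b) over $F$ gives

$$\mathrm E'[s_if]\le\mathrm E'[\bar sf]+7\delta\|f\|.$$

Neuron $i$ has at least $L+1$ successors, so part (c) applies. Since $f^2\le\|f\|\,|f|$, it gives $\|f\|\le2\Delta^{10}\,\mathrm E'[\xi|f|]$. As $14\Delta^{-3}\le1/m$, we get

$$\mathrm E'[s_if]\le\mathrm E'[v|f|],\qquad v=|\bar s|+\xi/m.$$

When $\xi=1$ we have $|\bar s|\le1-2/q$. Hence $0\le v\le1$ everywhere. For such $v$,

$$\sup_h\,(vh-\ln\cosh h)=\sum_{n\ge1}\frac{v^{2n}}{2n(2n-1)}\le v^2\ln2.$$

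By part (a), neuron $i$ therefore contributes at most

$$\mathrm E'v^2\le2\,\mathrm E'\bar s^2+2/m^2\le2/q+O(1/m)$$

bits. Within a cluster, the values of $q$ are distinct integers between $2$ and $y$. Summing over all neurons,

$$G(P')\le K+L+1+2K\ln y+O(1)=O(\Lambda).\qquad\square$$

## B Proofs of theorem 2, theorem 1(a) and corollary 1

*Lower bound in Theorem 2.* If $y<y_0$ or $N>2^m\Delta^{-99}$, the right side of (5) is nonpositive once $C$ is large, and $J=0$ suffices. Otherwise take $a$ and $t$ from Theorem 3, and define $P$ by (6). The bound on the weights, with $0\le t\le\sum_ja_j$, gives $|J_{ij}|\le4^m$.

In (6), each word of $S$ has weight $1$, and all other words together have weight at most $(2/e)^m\le1$. Thus $P(S^c)\le1/|S|$, and $P(x)\le1/|S|$ for every $x$. It follows that

$$H(P)\le1+\log|S|+m/|S|\le\log N+O(\Lambda).$$

Let $X$ be the set of observed words, and let $P'=P(\cdot\mid X^c)$. Then $P(X)\le N/|S|\le\Delta^{-82}$. The total variation distance from $P'$ to the uniform distribution on $S$ is at most $P(X)+P(S^c)\le\Delta^{-13}$. So $G(P')=O(\Lambda)$.

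By (4), $\widehat P\le Q$ outside $X$, and $\widehat P\le1$ on $X$. Hence

$$\mathrm E_P[-\log\widehat P]\ge(1-P(X))\,\mathrm E_{P'}[-\log Q]\ge(1-P(X))\,(m-G(P'))\ge m-O(\Lambda).$$

Subtracting $H(P)$ proves (5).

*Upper bound in Theorem 2.* With a uniform base measure and $\alpha=N\le2^m$, we have $\widehat P(x)\ge2^{-m-1}(n_x+1)$. The count $n_x$ is binomial, so $\mathrm E[1/(n_x+1)]\le1/(NP(x))$. Jensen's inequality gives

$$\mathrm E\log\frac{P(x)}{\widehat P(x)}\le m+1-\log N$$

for each $x$ in the support of $P$. Average over $x\sim P$. $\square$

*Theorem 1(a).* Apply Theorem 2 with $N=1$ to the empty dataset, for which $\widehat P=Q$. $\square$

*Corollary 1.* As in [5], we take independent copies. Let $P_0$ be the model of Theorem 1(a) on $k$ neurons. Place $\lfloor m/k\rfloor$ copies on consecutive blocks, and let the remaining neurons be independent fair bits.

Fix a cascade and a block. Once all neurons outside the block are fixed, the polynomials $f_i$ of the block form a cascade of degree $d$ on it, and the block still has law $P_0$. So the block contributes at most $G(P_0)$ to (2). Each remaining neuron contributes at most zero. Entropies add, and (3) gives the result. $\square$

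## C Proof of theorem 1(b)

Fix an order, and let $G$ denote the gain restricted to this order. We must show $H(P)+G(P)\ge c\Lambda$.

A cascade can approximate the marginal of the first $d$ neurons arbitrarily well and be uniform on the rest. Thus $H(P)+G(P)\ge d$. This settles the case of bounded $y=m/d$, so assume that $y$ is large.

For a positive semidefinite matrix $\rho$ of trace one, let $\mathsf S(\rho)=-\mathrm{Tr}\,\rho\log\rho$. We use two published facts.

- If $\rho=\sum_xP(x)\psi(x)\psi(x)^\top$ with unit vectors $\psi(x)$, then $\mathsf S(\rho)\le H(P)$ [13, Theorem 11.10].
- If $\sigma$ is positive semidefinite and its range contains that of $\rho$, then
$$\mathrm{Tr}\,\rho(\log\rho-\log\sigma)\le\log\mathrm{Tr}\big(\rho\,\sigma^{-1/2}\rho\,\sigma^{-1/2}\big), \tag{15}$$
with functions of $\sigma$ taken on its range. This is the monotonicity of the sandwiched Rényi divergence between orders $1$ and $2$ [14].

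Form $b_0=\lceil d/2\rceil$ consecutive blocks of $n=\lfloor m/b_0\rfloor\ge\lfloor y\rfloor$ neurons, and set $f_i=0$ for any neurons left over. Let $s^{(b)}\in\{\pm1\}^n$ be the spins of block $b$. Define

$$\psi_b(x)=\bigotimes_{l\le b}\frac{s^{(l)}}{\sqrt n},\qquad\rho_b=\mathrm E_P[\psi_b\psi_b^\top],\qquad h_b=\mathsf S(\rho_b)-\mathsf S(\rho_{b-1}),$$

with $\psi_0=\rho_0=1$. The first fact gives $\sum_bh_b\le H(P)$.

Fix a block $b$, and write $s$ and $s'$ for its spins in the words $x$ and $x'$. Following the square-root measurement of [15], define the $n\times n$ matrix

$$\Gamma(x)=\frac1n\,\mathrm E_{x'\sim P}\Big[\big(\psi_{b-1}(x)^\top\rho_{b-1}^{-1/2}\psi_{b-1}(x')\big)^2\,s's'^\top\Big].$$

It is positive semidefinite, and its entries are polynomials of degree at most $2b-2$ in the earlier blocks. On the support of $P$, the unit vector $\psi_{b-1}(x)$ lies in the range of $\rho_{b-1}$, so $\mathrm{Tr}\,\Gamma(x)=1$.

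Let $u=\mathrm E_P[s^\top\Gamma s]$, so that $u\le n$. Put $\sigma=\rho_{b-1}\otimes I_n$. Expanding the trace, and then applying (15), gives

$$u=n\,\mathrm{Tr}\big(\rho_b\,\sigma^{-1/2}\rho_b\,\sigma^{-1/2}\big)\ge n\,2^{-h_b}. \tag{16}$$

Here we used that the partial trace of $\rho_b$ over its last factor is $\rho_{b-1}$.

Number the neurons of the block $1,\dots,n$, and take $f_i=\eta\sum_{j<i}\Gamma_{ij}s_j$. Its degree is at most $2b-1\le d$. On the support of $P$, Cauchy-Schwarz for the form $\Gamma$ gives $f_i^2\le\eta^2n\,\Gamma_{ii}$. Also $\sum_is_if_i=\eta(s^\top\Gamma s-1)/2$. Since $\ln\cosh f\le f^2/2$, the choice $\eta=(u-1)/(2n)$ yields

$$\sum_i\mathrm E_P[s_if_i-\ln\cosh f_i]\ge\frac{\eta(u-1)}2-\frac{\eta^2n}2=\frac{(u-1)^2}{8n}.$$

By (16), the sum of $h_b$ and the block's contribution to (2) is at least

$$\log\frac nu+\frac{(u-1)^2}{8n}.$$

Both terms are nonnegative. If $u\le n^{2/3}$, the first is at least $\frac13\log n$. Otherwise the second is, because $n$ is large. Summing over the blocks,

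$$H(P)+G(P)\ge\frac d6\log\lfloor y\rfloor\ge c\Lambda.\qquad\square$$
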